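# Critical Loads of a Decentralized Constraint Satisfaction Solver on Regular Conflict Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learning MAC protocol that keeps its slot after a success and picks a random slot after a failure is analyzed on Δ-regular conflict graphs, with B > Δ slots per round and Δ → ∞. It is shown that no such graph can be served with fewer than about 3Δ/2 slots. Below that number, a constant fraction of the transmissions fail in steady state for every fixed channel error probability, however small. Without errors, convergence takes at least a power of Δ rounds, and stretched-exponential time on expanders. The constant 3/2 is attained by complete bipartite graphs. About 2Δ slots are always enough, and a single collision domain needs that many. On graphs of diverging girth, the steady-state threshold is 1.763…Δ.

**Index Terms**—Medium Access Control, decentralized constraint satisfaction solver, conflict graph, phase transition

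## I. Introduction

Stations that share a wireless channel can build a collision-free schedule without exchanging messages. The simplest rule is to repeat a slot after a successful transmission and to draw a new one after a failure [1]. In [2], this rule is treated as a decentralized solver for a Constraint Satisfaction Problem (CSP) in which every two stations conflict. The transition probabilities of the resulting Markov chain (MC) are obtained there, with and without channel errors.

The rule also applies when only some pairs of stations conflict. It belongs to the family of solvers in [3], for which almost sure convergence and an exponential upper bound on the convergence time are known. In [4], simulations show that it is slow when few slots are spare. In [5, Prop. 4.1], it is proved to need exponential time on a complete graph with as many slots as stations. This is the closest result that we know of. Faster convergence has been obtained by changing the rule: by updating one station at a time [5], or by letting stations retain a slot after a collision [4], [6], [7].

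In this work, we keep the rule and ask how far a favorable topology can help it. Among all networks in which each station has Δ interferers, which need the fewest slots, and how many? A bipartite network has a schedule with two slots, so one might expect the topology to make a large difference. We show that, for B > Δ and large Δ, it changes the number of slots required by a factor of at most 4/3.

The first contribution is a lower bound of about 3Δ/2 slots for every regular graph, and of about 2Δ slots for complete graphs. It applies both to the convergence time and to the steady state with channel errors. The second contribution is a proof that complete bipartite graphs attain the constant 3/2. The third is the steady-state threshold for graphs of diverging girth, which is Δ/Ω = 1.763…Δ, where Ωe^Ω = 1.

Some of these features are familiar from other processes. The constant 1.763 appears in [8] in a sufficient condition for rapid mixing of Glauber dynamics, through the same estimate of the number of free colors. The density 1/2 appears for a related sandpile on the complete graph [9]. Complete bipartite graphs are also extremal for the occupancy of the hard-core model [10]. Our proof adapts the idea of conditioning on a small sample to remove correlations [11], and controls the resulting bias by an entropy bound, as in [12].

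## II. System Model and the Corresponding CSP

### A. The Constraint Satisfaction Problem

The $N$ stations are the vertices of a simple Δ-regular graph $G$. We write $v\sim w$ for neighbors. Each round has $B>\Delta$ slots, and each edge requires its two stations to use different slots. A solution therefore exists. The *load* is $\alpha=\Delta/B<1$. The model of [2] is the complete graph.

For a function $g$ on the stations, $\bar g$ is its average and $Pg(v)=\Delta^{-1}\sum_{w\sim v}g(w)$. Regularity gives $\overline{Pg}=\bar g$.

### B. The Decentralized Solver

In round $t$, station $v$ receives two *inputs*: a uniformly distributed slot $\xi_t(v)$, and an indicator of a channel error, which occurs with probability $\epsilon\in[0,1)$. All inputs are independent.

A *random* station transmits in slot $\xi_t(v)$, and a *deterministic* station transmits in the slot that it holds. A transmission fails if it suffers an error or if a neighbor uses the same slot. A station that fails is random in the next round. Otherwise it is deterministic and holds the slot just used.

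The state $Z_t(v)$ is the slot held by $v$, or $*$ if $v$ is random. Initial states are arbitrary, except that deterministic neighbors hold different slots. In the *standard start*, all stations are random. We define:

- $R_t(v)$, the indicator that $v$ is random in round $t$;
- $b_t(v)=\alpha PR_t(v)$, the number of its random neighbors divided by $B$;
- $f_t(v)$, the fraction of slots that are *blocked* at $v$, i.e., held by a deterministic neighbor;
- $q_t(v)=(1-1/B)^{Bb_t(v)}$, the probability that no random neighbor picks a given slot.

Note that $f_t\le\alpha$, $f_{t+1}\le f_t+b_t$ and $0\le e^{-b_t}-q_t\le1/B$. If $\mathcal F_t$ is the history before round $t$, then

$$\Pr\{R_{t+1}(v)=0\mid\mathcal F_t\}=(1-\epsilon)\,q_t(v)\,\bigl(1-R_t(v)f_t(v)\bigr).\tag{1}$$

### C. The Critical Load

For $\epsilon=0$, the MC is absorbing. For $\epsilon>0$, the all-random state can be reached from every state in one step, so the stationary law is unique. The *loss* $\rho$ is the stationary mean of $\bar R_t$.

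From (1), $\mathrm E\bar R_{t+1}\le\epsilon+2\alpha\,\mathrm E\bar R_t$. Hence, for fixed $\alpha<1/2$, every graph has $\rho\le\epsilon/(1-2\alpha)$, and converges in $O(\log N)$ expected rounds when $\epsilon=0$. Our results describe what happens beyond this elementary range.

We say that $G$ has *expansion* $h$ if at least $h\Delta|S|$ edges leave every set $S$ of at most $N/2$ stations.

**Theorem 1.** Fix $\eta\in(0,1/2)$ and let $c=(\eta/50)^3$. Assume that

$$\alpha\ge\tfrac23+\eta,\qquad\text{or that $G$ is complete and }\alpha\ge\tfrac12+\eta.\tag{2}$$

The following hold as $\Delta\to\infty$, uniformly in $G$, $B$ and $\epsilon$.

(a) From the standard start, with probability $1-o(1)$, at least $cN$ stations fail in each of the first $\Delta^{1/13}$ rounds.

(b) If $\epsilon\ge\Delta^{-1/13}$, then $\rho\ge c-o(1)$.

(c) For each fixed $h>0$ there is $\gamma=\gamma(\eta,h)>0$ such that, if $G$ has expansion $h$, then from the standard start, with probability $1-o(1)$, at least $cN/2$ stations fail in each of the first $\exp(\Delta^\gamma)$ rounds.

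**Theorem 2.** Fix $\eta>0$. Let $G=K_{\Delta,\Delta}$ and $1/2\le\alpha\le2/3-\eta$, with Δ sufficiently large. If $\epsilon>0$, then $\rho\le3\epsilon/\eta$. If $\epsilon=0$, the expected total number of failures from any initial state is at most $6N/\eta$, so convergence takes $O(N)$ expected rounds.

**Theorem 3.** Fix $\epsilon\in(0,1)$ and $\alpha_0\in(0,\ln2)$. If Δ and the girth of $G$ tend to infinity and $\alpha\to\alpha_0$, then $\rho$ tends to the unique root in $(0,1)$ of

$$a=\Psi_\epsilon(a):=1-(1-\epsilon)\bigl[(1-a)e^{-\alpha_0a}+ae^{-\alpha_0}\bigr].\tag{3}$$

This root tends to zero as $\epsilon\downarrow0$ if and only if $\alpha_0\le\Omega=0.5671\ldots$

For a sequence of regular graphs with $\Delta\to\infty$, call a load $\alpha_0\in(0,1)$ *sustainable* if $\lim_{\epsilon\downarrow0}\limsup_{\Delta\to\infty}\rho=0$ when $B=\lceil\Delta/\alpha_0\rceil$. For every sequence, all loads below 1/2 are sustainable and no load above 2/3 is. Since $2/3<\ln2$, the theorems locate the transition exactly in three cases.

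| Conflict graphs | Critical load | Critical $B/\Delta$ |
|---|---|---|
| Complete | 1/2 | 2 |
| Diverging girth | Ω | 1.763… |
| Complete bipartite | 2/3 | 3/2 |

Complete and complete bipartite graphs have expansion 1/2. On them, the same loads separate at most linear from at least stretched-exponential convergence time.

We use two standard facts [13, Chs. 3 and 6]. Let $F$ be a function of $n$ independent variables that changes by at most $l$ when one variable changes. Then $\operatorname{Var}F\le\nu:=nl^2/4$, and $\mathrm Ee^{s(F-\mathrm EF)}\le e^{s^2\nu/2}$ for all real $s$. By Jensen's inequality, any $X$ with $\mathrm Ee^{sX}\le e^{s^2\nu/2}$ for all real $s$ satisfies, for every event $A$ of positive probability,

$$\mathrm E\bigl[\,|X|\bigm|A\bigr]\le\sqrt{2\nu\ln(2/\Pr\{A\})}.\tag{4}$$

## III. The Markov Chain on an Arbitrary Regular Graph

We will show that the network cannot be almost quiet shortly after almost all of its stations have been disturbed. Let $M_t(v)=\max_{s\le t}R_s(v)$, and say that $v$ has *moved* if $M_t(v)=1$. Put $\tau=\Delta^{1/12}$.

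**Proposition 1.** Assume (2), and let Δ be large in terms of $\eta$. For every initial state, every $\epsilon$ and every $T\le\tau$,

$$\Pr\{\bar R_T+1-\bar M_T\le c\}\le e^{-\tau}.\tag{5}$$

The proof compares two estimates of the blocked fraction. If the event in (5) were not very unlikely, then on that event $\bar f_T$ would be, on average, at least about $\alpha/2$ and at most about $1-\alpha$. This is impossible for $\alpha>2/3$.

### A. Deriving the Averaged Equations

Apply a uniformly random permutation of the slots to the initial state. This does not change the probability of the event $\mathcal E$ in (5). Suppose that $\Pr\{\mathcal E\}>e^{-\tau}$, and let $Q$ be the law conditioned on $\mathcal E$. Then $Q$ is invariant under permutations of the slots. Expectations without a subscript refer to the original law.

Let $K=\lceil\sqrt\Delta\rceil$. We condition on a record $\Theta$ of the first $K$ slots. It has one entry for each station and each round $t\le T$. The entry is blank unless the station transmits in one of these slots, in which case it gives the slot and says whether the station is random.

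Under $Q$, an entry is nonblank with probability $K/B$, and it has $2K$ nonblank values. The entropy of the record thus satisfies

$$H_Q(\Theta)\le NT\,(K/B)\ln(2eB).\tag{6}$$

Write $\langle\cdot\rangle=\mathrm E_Q[\,\cdot\mid\Theta]$, and set

$$a_t=\langle R_t\rangle,\quad m_t=\langle M_t\rangle,\quad\varphi_t=\langle f_t\rangle,\quad\beta_t=\langle b_t\rangle=\alpha Pa_t.$$

A family of quantities indexed by stations, or by ordered pairs of neighbors, is *negligible* if the $Q$-expectation of its average absolute value is $o(1/\tau)$, uniformly in $t$.

*The record nearly determines $f_t$ and $q_t$.* Given its size, the set of slots blocked at $v$ is uniformly distributed under $Q$. Its density among the first $K$ slots is a function of $\Theta$ and estimates $f_t(v)$ with mean square error at most $1/K$. Hence $f_t-\varphi_t$ is negligible.

The same argument applies to the fraction of slots that no random neighbor of $v$ picks in round $t$. This fraction has conditional mean $q_t(v)$ given $\mathcal F_t$. By (4), its $Q$-expected distance from $q_t(v)$ is $O(\sqrt{\tau/\Delta})$. Thus $e^{-b_t}$ differs negligibly from a function of $\Theta$. The logarithm is Lipschitz on $[1/e,1]$, so $b_t-\beta_t$ and $q_t-e^{-\beta_t}$ are negligible.

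*Marking repeated slots.* For $x\sim w$, let $J_t(x,w)=1$ if both of the following hold, and let it be zero otherwise:

1. $x$ is deterministic in round $t$ and has moved;
2. in the last round in which $x$ was random, or in a later round before $t$, a random neighbor of $w$ other than $x$ picked the slot that $x$ now holds.

We claim that

$$\mathrm E[J_{t+1}(x,w)\mid\mathcal F_t]\le q_t(x)\bigl(1-q_t(w)+q_t(w)J_t(x,w)\bigr).\tag{7}$$

Condition on the slot used by $x$. For $J_{t+1}(x,w)=1$, no random neighbor of $x$ may pick this slot, which has probability $q_t(x)$. If $J_t(x,w)=0$, a random neighbor of $w$ other than $x$ must also pick it. Given the first requirement, this has probability at most $1-q_t(w)$.

*The record barely biases a round.* Let $X$ be either of the families $M_t(v)R_{t+1}(v)$ and $J_{t+1}(x,w)$. We show that

$$\bigl\langle X-\mathrm E[X\mid\mathcal F_t]\bigr\rangle\ \text{ is negligible.}\tag{8}$$

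For $x\ne y$, let $k(y,x)$ be $\mathbf 1\{x\sim y\}$ plus $1/\Delta$ times the number of common neighbors of $x$ and $y$. Put

$$d_y=\sum_{x\ne y}k(y,x)\,\mathbf 1\bigl\{\xi_t(y)\in\{\xi_1(x),\dots,\xi_t(x)\}\bigr\}.$$

Given $\xi_t(y)$, this is a sum of independent terms in $[0,2]$ with total mean at most $2\tau$. Hence $\mathrm Ee^{d_y/2}\le e^{2\tau}$. With $L=8\tau$ and $\lambda=N^{-1}\sum_y(d_y-L)_+$, it follows that $\mathrm E\lambda\le e^{-2\tau}$.

Fix a sign for each member of $X$, and let $F$ be the signed average of the family. Given the past, $F$ is a function of the vector $\omega$ of inputs of round $t$.

Suppose that $\omega$ and $\omega'$ differ on a set $S$ of stations. A member of $X$ whose first station $x$ lies outside $S$ can change only if $x$ has moved and, in $\omega$ or $\omega'$, some $y\in S$ picks the slot of $x$. Here $y$ must be a neighbor of $x$ or, for $J_{t+1}(x,w)$, of $w$. Since a station that has moved uses one of $\xi_1(x),\dots,\xi_t(x)$,

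$$|F(\omega)-F(\omega')|\le\frac1N\sum_{y\in S}\bigl(1+d_y(\omega)+d_y(\omega')\bigr)\le\frac{(2L+1)|S|}N+\lambda(\omega)+\lambda(\omega').$$

Consequently, the function

$$F^*(\omega)=\min_{\omega'}\Bigl[F(\omega')+\lambda(\omega')+\frac{(2L+1)|S(\omega,\omega')|}{N}\Bigr]$$

satisfies $|F^*-F|\le\lambda$. It changes by at most $(2L+1)/N$ when the inputs of one station change.

For each value $\theta$ of the record, choose the signs of the quantities in (8) at $\Theta=\theta$. Apply (4) to the corresponding $F^*-\mathrm E[F^*\mid\mathcal F_t]$ and the event $\mathcal E\cap\{\Theta=\theta\}$. Now average over $\theta$, using Jensen's inequality. By (6) and $B\le2\Delta$, the $Q$-expected average absolute value in (8) is at most

$$(2L+1)\sqrt{\frac{H_Q(\Theta)+\tau+\ln2}{2N}}+\frac{2\,\mathrm E\lambda}{\Pr\{\mathcal E\}}=O\bigl(\tau^{3/2}\Delta^{-1/4}\sqrt{\ln\Delta}\bigr)=o(1/\tau).$$

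This proves (8).

*The averaged equations.* Let $j_t=\langle J_t\rangle$. Equation (1) gives $\mathrm E[M_tR_{t+1}\mid\mathcal F_t]\ge M_t(1-q_t)+q_tf_tR_t$. Combining this and (7) with the preceding estimates, we obtain, for $t<T$,

$$a_{t+1}(v)\ge m_t(v)\bigl(1-e^{-\beta_t(v)}\bigr)+e^{-\beta_t(v)}\varphi_t(v)a_t(v)-r_t(v),\tag{9}$$

$$j_{t+1}(x,w)\le e^{-\beta_t(x)}\bigl(1-e^{-\beta_t(w)}+e^{-\beta_t(w)}j_t(x,w)\bigr)+r_t(x,w),\tag{10}$$

where both families $r_t$ are nonnegative and negligible.

### B. Bounding the Blocked Fraction from Below

For an edge $\{x,w\}$, let $D_t=j_t(x,w)+j_t(w,x)$. Add (10) for the two orientations and use $(1-e^{-\beta_t(x)})(1-e^{-\beta_t(w)})\ge0$. This gives

$$D_{t+1}-1\le e^{-\beta_t(x)-\beta_t(w)}(D_t-1)+r_t(x,w)+r_t(w,x).$$

Since $D_1=0$, the $Q$-expected average of $J_T$ over ordered pairs is at most $1/2+o(1)$.

Suppose that two deterministic neighbors of $w$ have moved and hold the same slot. Then the one that picked it first is marked, and both are marked in case of a tie. Therefore

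$$Bf_T(w)\ge\sum_{x\sim w}\bigl(M_T(x)-R_T(x)-J_T(x,w)\bigr).$$

On $\mathcal E$ we have $\bar M_T-\bar R_T\ge1-c$, so

$$\mathrm E_Q\bar f_T\ge\alpha/2-c-o(1).\tag{11}$$

On a complete graph, deterministic stations hold distinct slots. In that case $f_T=\alpha-b_T$, and

$$\mathrm E_Q\bar f_T\ge\alpha-c.\tag{12}$$

### C. Bounding the Blocked Fraction from Above

Let $\delta=\eta/50$, so that $c=\delta^3$. Fix the record, and let $U_s(v)=\sum_{t=s}^Ta_t(v)$ be the activity remaining at $v$ from round $s$ on. Call $v$ *good* if

$$a_T(v)+1-m_T(v)\le\delta^2\quad\text{and}\quad\sum_{t<T}r_t(v)\le\delta^2.$$

Let $z$ be the fraction of stations that are not good. Markov's inequality gives $\mathrm E_Qz\le\delta+o(1)$.

Take a good station and a round $s<T$ at which it has $U_{s+1}\le\delta$. For $s\le t<T$, we have $m_t\ge m_T-U_{t+1}\ge1-2\delta$. Summing (9) gives

$$U_{s+1}+\delta^2\ge\sum_{t=s}^{T-1}(1-2\delta)(1-e^{-\beta_t})+\sum_{t=s+1}^{T-1}e^{-\beta_t}\varphi_ta_t.\tag{13}$$

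As $1-e^{-\beta}\ge\beta/2$ on $[0,1]$, this implies $\sum_{t=s}^{T-1}\beta_t\le3\delta$. The first sum in (13) is then at least $(1-4\delta)\sum\beta_t\ge\sum\beta_t-12\delta^2$.

Also, $\varphi_{t+1}\le\varphi_t+\beta_t$ gives $e^{-\beta_t}\varphi_t\ge\varphi_T-6\delta$. The second sum is thus at least $\varphi_TU_{s+1}-7\delta^2$. Since $\sum_{t=s}^{T-1}\beta_t=\alpha P(U_s-a_T)$, we conclude that

$$(1-\varphi_T)U_{s+1}+20\delta^2+Pa_T\ge\alpha PU_s.\tag{14}$$

Different stations may become quiet at different times, so we weight (14) by each station's own final activity. Let $V_s=\min(U_s/\delta,1)$ and $I_s=V_s-V_{s+1}\ge0$. Then

$$\sum_{s<T}I_s\le1,\qquad\sum_{s<T}V_{s+1}I_s\le\tfrac12,$$

and $I_s>0$ only if $U_{s+1}<\delta$. Multiplying (14) by $I_s/\delta$ and summing, we obtain at every good station

$$\frac{1-\varphi_T}2+20\delta+\frac{Pa_T}\delta\ge\alpha\sum_{s<T}I_s\,PV_s.\tag{15}$$

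At the other stations, the right side is at most 1.

For every edge $\{v,w\}$,

$$I_s(v)V_s(w)+I_s(w)V_s(v)\ge V_s(v)V_s(w)-V_{s+1}(v)V_{s+1}(w),$$

and the right side telescopes in $s$. Good stations have $V_1=1$, because $U_1\ge m_T\ge\delta$. All stations have $V_T\le a_T/\delta$. Averaging over the stations therefore yields

$$\frac{1-\bar\varphi_T}2+20\delta+\frac{\bar a_T}\delta+z\ge\frac\alpha2\Bigl(1-2z-\frac{\bar a_T}\delta\Bigr).$$

Since $\mathrm E_Q\bar a_T\le\delta^3$,

$$\mathrm E_Q\bar f_T\le1-\alpha+44\delta+3\delta^2+o(1).\tag{16}$$

Together, (11) and (16) give $3\alpha/2\le1+45\delta+o(1)$. On a complete graph, (12) and (16) give $2\alpha\le1+45\delta+o(1)$. This contradicts (2) in each case, and proves Proposition 1. ∎

### D. Bounding the Loss and the Number of Steps until Absorption

We now deduce Theorem 1. From the standard start, $M_t\equiv1$. Part (a) follows from (5) and a union bound over $T\le\tau$.

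For the remaining parts, let $T=\lfloor\tau\rfloor$. For (b), start the MC in its stationary law. Then (5) gives $\rho+\mathrm E(1-\bar M_T)\ge c-o(1)$, while $\mathrm E(1-\bar M_T)\le(1-\epsilon)^{T-1}=o(1)$.

For (c), put $\zeta=c/4$, $k=\lceil4/(h\zeta)\rceil$ and $\ell=\Delta^{1/(24k)}$. We claim that, from any initial state,

$$\Pr\{\bar R_t\ge c/2\text{ for all }t<T,\ \bar R_T<c/2\}\le e^{-\ell/2}.\tag{17}$$

Call $v$ *lucky* if it succeeds throughout some interval of rounds before $T$ over which $\sum b_t(v)\ge\ell$. By (1), from each starting round, the indicator of uninterrupted success multiplied by $\exp(\sum b_t(v))$ is a nonnegative supermartingale. Hence $v$ is lucky with probability at most $Te^{-\ell}$. Except with probability $4Te^{-\ell}/(h\zeta)$, at most $h\zeta N/4$ stations are lucky. Assume this, and assume the event in (17).

Let $n(v)=1+\sum_{t\le T}R_t(v)$. The failures of $v$ split the rounds before $T$ into at most $n(v)$ runs of successes. If $v$ is not lucky, then

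$$\alpha\bigl(Pn(v)-2\bigr)\le\sum_{t<T}b_t(v)\le2\ell\,n(v),\qquad\text{so}\qquad n(v)\ge\frac{Pn(v)}{5\ell}.\tag{18}$$

Define the increasing sets

$$S_i=\Bigl\{v:\ n(v)\ge\Bigl(\frac{h\zeta}{10\ell}\Bigr)^i\frac{cT}5\Bigr\}.$$

Since $\bar n\ge cT/2$ and $n\le T+1$, we have $|S_0|\ge\zeta N$. If $|S_i|\le(1-\zeta)N$, at least $h\zeta\Delta N$ edges leave $S_i$. At least $h\zeta N/2$ stations outside $S_i$ then have at least $h\zeta\Delta/2$ neighbors in it. By (18), those that are not lucky belong to $S_{i+1}$, so $|S_{i+1}|\ge|S_i|+h\zeta N/4$.

It follows that $|S_k|>(1-\zeta)N$. The threshold defining $S_k$ has order $\Delta^{1/24}$, so every member of $S_k$ has moved. Thus $\bar R_T+1-\bar M_T<c$, which has probability at most $e^{-\tau}$ by (5). This proves (17).

Proposition 1 covers the first $T$ rounds from the standard start. Applying (17) to every later window of $T$ rounds, with the Markov property and a union bound, gives (c) with $\gamma=1/(25k)$. ∎

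## IV. The Markov Chain on Two Families of Graphs

### A. Calculating the Drift on Complete Bipartite Graphs

To prove Theorem 2, we construct a bounded function of the state whose expected decrease is proportional to the number of random stations. We first take $\epsilon=0$.

On side $i\in\{1,2\}$, let $Bu_i$ be the number of random stations and $x_i$ the fraction of slots held by deterministic stations. Put $p_i=1-(1-1/B)^{Bu_i}$. For large $B$,

$$u_i/2\le p_i\le1/2,\qquad u_i\ge p_i+p_i^2/2-O(u_i/B).\tag{19}$$

As in the sequential analysis of [5], the two sides hold disjoint sets of slots. Thus $x_0=1-x_1-x_2\ge0$. Write

$$g_1=1-x_2,\quad g_2=1-x_1,\quad\Gamma=g_1+g_2=1+x_0,\quad D=g_1-g_2=x_1-x_2,$$

and let $u=u_1+u_2$, $\sigma=p_1+p_2$ and $d=p_1-p_2$. The function is

$$W=3u+x_1+x_2+D^2/\Gamma,\qquad0\le W\le6.$$

Primes denote conditional means in the next round. We have

$$u_1'=\alpha p_2+(1-p_2)u_1x_2,\qquad x_1'=(1-p_2)(x_1+x_0p_1),\tag{20}$$

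and symmetrically for side 2. By (19) and (20), the expected change of $3u+x_1+x_2$ is at most

$$(3\alpha-2)\sigma-dD-\tfrac32(p_1^2g_1+p_2^2g_2)+O(u/B).\tag{21}$$

Equation (20) also gives

$$D'=(1-\sigma/2)D+d\,\Gamma/2,\qquad\Gamma'\ge\Gamma-\sigma x_0\ge(1-\sigma/2)\Gamma.$$

As $\sigma\le1$, it follows that

$$\frac{(D')^2}{\Gamma'}-\frac{D^2}\Gamma\le dD-\frac{\sigma D^2}{2\Gamma}+\frac{d^2\Gamma}2.\tag{22}$$

The next values of $x_1$ and $x_2$ depend on $Bu$ independent picks, each of which changes them by at most $1/B$. Their variances are therefore $O(u/B)$. Since $\Gamma\ge1$, the function $D^2/\Gamma$ has bounded second derivatives. Its expected change is thus bounded by (22) plus $O(u/B)$.

When (21) and (22) are added, the terms $dD$ cancel. Assume by symmetry that $p_1\ge p_2$. Then $d^2\le p_1^2$ and $\sigma\ge2p_1^2$, so

$$\frac{d^2\Gamma}2-\frac32p_1^2g_1-\frac{\sigma D^2}{2\Gamma}\le-\frac{p_1^2}{2\Gamma}\bigl(4g_1^2-3g_1g_2+g_2^2\bigr)\le0.$$

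The expected change of $W$ is therefore at most $-3\eta\sigma+O(u/B)\le-\eta u$.

A channel error raises $u$ by at most $1/B$, and can only lower $x_1$ and $x_2$. The derivatives of $W$ in $x_1$ and $x_2$ are $(1\pm D/\Gamma)^2\ge0$. Hence, for every $\epsilon$,

$$\mathrm E[W_{t+1}-W_t\mid\mathcal F_t]\le\frac NB\bigl(3\epsilon-\eta\bar R_t\bigr).$$

In steady state, this gives $\rho\le3\epsilon/\eta$. For $\epsilon=0$, summing over $t$ and using $N/B=2\alpha\ge1$ gives $\sum_t\mathrm E\bar R_t\le6/\eta$. Every round before convergence contains a failure, so Theorem 2 follows. ∎

### B. Calculating the Loss on Graphs of Large Girth

To prove Theorem 3, we show that the neighbors of a station are nearly independent and that their slots become nearly uniform. We start from an arbitrary nonrandom state and fix a horizon $T$. The terms $o(1)$ refer to the limit in the theorem, and are uniform in the initial state, the station and $t\le T$.

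In this subsection, $a_t=\mathrm ER_t$ and $\beta_t=\alpha Pa_t$. For a slot $i$, let

$$\pi_t(v,i)=B\Pr\{Z_t(v)=i\},\qquad\Lambda_t(v,i)=\frac1B\sum_{x\sim v}\pi_t(x,i).$$

For a function $g$ of the slot, let $\operatorname{av}g$ be its average, $\|g\|=\operatorname{av}|g|$, and $\operatorname{dev}g=\|g-\operatorname{av}g\|$. Then $\operatorname{av}\pi_t=1-a_t$ and $\operatorname{av}\Lambda_t=\alpha-\beta_t$.

*Near independence.* Fix $v$. For each $x\sim v$, let $\tilde Z_t(x)$ be the state of $x$ when the edge $vx$ is deleted and the inputs are kept. If the girth exceeds $2T+2$, these states depend on disjoint sets of inputs, so they are independent.

List for each station its initial slot, if any, and its first $T$ proposed slots. If the lists of $v$ and $x$ are disjoint, deleting $vx$ changes nothing. Their initial slots differ, so

$$\Pr\{\tilde Z_t(x)\ne Z_t(x)\}\le(T+1)^2/B.\tag{23}$$

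Consider a function of $(Z_t(x))_{x\sim v}$ that changes by at most $2/B$ in each argument. By (23) and the variance bound of Section II, its expected distance from its mean is $o(1)$.

This applies to $b_t(v)$. It also applies to every fixed signed average of the indicators $\Phi_t(v,i)$ that slot $i$ is not blocked at $v$. Hence

$$\mathrm E|q_t-e^{-\beta_t}|=o(1),\qquad\|\mathrm E[R_t\Phi_t]-a_t\,\mathrm E\Phi_t\|=o(1).$$

Put $\theta_t=(1-\epsilon)^{t-1}$. A station holds slot $i$ only if it has never failed or has proposed $i$, so $\Pr\{Z_t(x)=i\}\le\theta_t+T/B$. For probabilities $p_x$, we have $0\le e^{-\sum p_x}-\prod(1-p_x)\le\sum p_x^2$. Together with (23), this gives

$$\|\mathrm E\Phi_t-e^{-\Lambda_t}\|\le\theta_t+o(1).$$

The exact one-step relation is

$$\pi_{t+1}(v,i)=(1-\epsilon)\,\mathrm E\bigl[q_t(v)\bigl(B\,\mathbf 1\{Z_t(v)=i\}+R_t(v)\Phi_t(v,i)\bigr)\bigr].$$

The three estimates therefore yield, at every station,

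$$\bigl\|\pi_{t+1}-(1-\epsilon)e^{-\beta_t}(\pi_t+a_te^{-\Lambda_t})\bigr\|\le\theta_t+o(1).\tag{24}$$

*Near uniformity.* Let $\Lambda\ge0$ have average $s\le\alpha$. Jensen's inequality gives $\operatorname{av}e^{-\Lambda}\ge e^{-s}$. Also, $e^y-1\le y(e^\alpha-1)/\alpha$ on $[0,\alpha]$. Therefore

$$\operatorname{dev}e^{-\Lambda}\le2\operatorname{av}(e^{-\Lambda}-e^{-s})_+\le\frac{e^\alpha-1}\alpha\,(\operatorname{av}e^{-\Lambda})\operatorname{dev}\Lambda.\tag{25}$$

Let $\kappa=e^{\alpha_0}-1$, which is less than 1 because $\alpha_0<\ln2$. Let $C_t\le2$ be the upper limit, along the graph sequence, of the maximum of $\operatorname{dev}\pi_t$ over stations and initial states. Then $\operatorname{dev}\Lambda_t\le\alpha C_t+o(1)$.

Fix $t_0$ and put $C=\sup_{t\ge t_0}C_t$. By (24) and (25), the quantity $y_t=\operatorname{dev}\pi_t-\kappa C\operatorname{av}\pi_t$ satisfies

$$y_{t+1}\le(1-\epsilon)(y_t)_++4\theta_t+o(1),\qquad t\ge t_0.$$

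Hence $\limsup_tC_t\le\kappa C$. Letting $t_0\to\infty$ gives $\limsup_tC_t\le\kappa\limsup_tC_t$, so $C_t\to0$.

*The fixed point.* We have $|\operatorname{av}e^{-\Lambda_t}-e^{\beta_t-\alpha}|\le\operatorname{dev}\Lambda_t$. Averaging (24) over the slots thus gives, up to an error of at most $C_t+\theta_t+o(1)$,

$$a_{t+1}=1-(1-\epsilon)\bigl[(1-a_t)e^{-\beta_t}+a_te^{-\alpha}\bigr].$$

The right side is nondecreasing in $\beta_t$, and also in $a_t$ because $\beta_t\le\alpha$.

Take the maximum of $a_t$ over stations and initial states, then its upper limit along the graph sequence, and then its upper limit in $t$. Call the result $a^+$. Define $a^-$ likewise with minima and lower limits. Monotonicity gives $a^+\le\Psi_\epsilon(a^+)$ and $a^-\ge\Psi_\epsilon(a^-)$.

The function $\Psi_\epsilon$ is strictly concave, with $\Psi_\epsilon(0)>0$ and $\Psi_\epsilon(1)<1$. It therefore has a unique fixed point $a^*$, and $a^+\le a^*\le a^-$. The limits are uniform in the initial state, so averaging over the stationary law gives $\rho\to a^*$.

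Finally, $\Psi_0(0)=0$ and $\Psi_0'(0)=1+\alpha_0-e^{-\alpha_0}$. If $\alpha_0\le\Omega$, zero is the only fixed point of $\Psi_0$, so $a^*\to0$ as $\epsilon\downarrow0$. If $\alpha_0>\Omega$, then $\Psi_0$ has a positive fixed point. It bounds $a^*$ from below, because $\Psi_\epsilon\ge\Psi_0$. This proves Theorem 3. ∎

## V. Numerical Results

The table gives the limiting loss on graphs of diverging girth. The entries are rounded roots of (3), not simulation averages.

| Load | $\epsilon=0.1$ | $\epsilon=0.01$ | $\epsilon=0.001$ | $\epsilon\downarrow0$ |
|---|---|---|---|---|
| 0.50 | 0.288 | 0.065 | 0.009 | 0 |
| 0.60 | 0.356 | 0.147 | 0.082 | 0.067 |
| 0.65 | 0.391 | 0.206 | 0.162 | 0.156 |

At $\epsilon=0.1$, the value used in [2], the transition is barely visible. It appears as the channel improves: at load 0.60, almost 7% of the transmissions still fail in the limit of rare errors. At the same load, the loss on a complete bipartite graph tends to zero.

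## VI. Conclusion

We have determined how much the conflict graph can help the solver of [2], for regular graphs of large degree and $B>\Delta$. The critical number of slots lies between $3\Delta/2$ and $2\Delta$, to first order in Δ. Complete bipartite graphs attain the lower value and complete graphs the upper one. On graphs of diverging girth, the steady-state transition occurs at $1.763\ldots\Delta$.

Two questions about the error-free MC remain open. Without an expansion assumption, our lower bound on the convergence time is only polynomial in Δ, and we do not know its true order. We also have not shown that Ω is the threshold for the convergence time on graphs of large girth.

## References

[1] J. Barcelo, B. Bellalta, C. Cano, and M. Oliver, "Learning-BEB: Avoiding collisions in WLAN," in *Proc. Eunice Summer School*, 2008.

[2] J. Barcelo, N. Garcia, A. Faridi, S. Oechsner, and B. Bellalta, "Modelling a decentralized constraint satisfaction solver for collision-free channel access," arXiv:1210.3598, 2012.

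[3] K. R. Duffy, C. Bordenave, and D. J. Leith, "Decentralized constraint satisfaction," arXiv:1103.3240, 2011.

[4] M. Fang, D. Malone, K. R. Duffy, and D. J. Leith, "Decentralised learning MACs for collision-free access in WLANs," *Wireless Netw.*, vol. 19, no. 1, 2013.

[5] D. Bertschinger, J. Lengler, A. Martinsson, R. Meier, A. Steger, M. Trujić, and E. Welzl, "An optimal decentralized (Δ+1)-coloring algorithm," arXiv:2002.05121, 2020.

[6] A. Checco and D. J. Leith, "Fast, responsive decentralized graph coloring," *IEEE/ACM Trans. Netw.*, vol. 25, no. 6, 2017.

[7] P. S. Dester, "Collision-free schedule acquisition through slotted ALOHA: Scaling laws and fluctuations," arXiv:2609.09934, 2026.

[8] M. Dyer and A. Frieze, "Randomly coloring graphs with lower bounds on girth and maximum degree," *Random Struct. Algorithms*, vol. 23, 2003.

[9] C. Campailla and N. Forien, "Stochastic sandpile model: Exact sampling and complete graph," arXiv:2507.01572, 2025.

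[10] E. Davies, M. Jenssen, W. Perkins, and B. Roberts, "Independent sets, matchings, and occupancy fractions," *J. London Math. Soc.*, vol. 96, 2017.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[12] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
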